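# A Greedy Proof of the Convex Hull Theorem for the Minimum Up/Down Time Polytope on a Scenario Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-stage stochastic unit commitment models require each generator to respect minimum up and down times along every path of a scenario tree. Jiang, Guan, and Watson showed that the turn on/off inequalities, together with some trivial inequalities, describe the convex hull of such schedules. In this paper, we give a short proof of their theorem. As in the original statement, the horizon has to be longer than both minimum times; this condition is implicit there, and we show that it is necessary. Given an extreme point, we let the generator switch whenever it is allowed to and the corresponding switching variable is positive. A one-line identity shows that the resulting schedule is tight wherever the extreme point is, so the two coincide. The proof needs no convex multipliers, no total unimodularity, and no separate study of integral points. When the inequalities are also imposed at the early stages, the same proof covers every horizon and node-dependent minimum times.

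**Key words:** unit commitment; stochastic programming; minimum up/down time; convex hull

## 1 Introduction

A thermal generator that has been started up must stay on for a number of periods, and one that has been shut down must stay off for a number of periods. These restrictions are part of most unit commitment models, and their formulation affects the strength of the linear programming relaxation. When the net load is uncertain and revealed over time, the decisions are indexed by the nodes of a scenario tree, and the restrictions apply along each of its paths.

The deterministic case is well understood. In [4], the convex hull is described in the on/off variables alone, by exponentially many inequalities. In [8], start-up variables are included, and the linearly many turn on/off inequalities are shown to give the convex hull. This result is also due to [5] (see the account in [3]). In [7], cumulative variables lead to a tight network dual formulation, which also accommodates maximum up/down times and time-varying bounds.

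For scenario trees, the convex hull description is Theorem 1 of Jiang, Guan, and Watson [2]. In [6], dynamic programming is used to derive extended formulations of stochastic single-generator models with ramping.

The earlier work offers two routes to the theorem of [2]. The first is that of [8] and [2]. It writes a fractional point as a convex combination of integral points, splitting the multipliers node by node while maintaining three induction hypotheses. The second, which is the shortest we know of, carries the method of [7] over to trees. It changes to cumulative start-up and shut-down variables, recognizes a system of difference constraints, and applies the total unimodularity of incidence matrices and the Hoffman–Kruskal theorem (see [9]). Both routes yield integrality, and both must then verify that the integral points are feasible schedules.

In this paper, we construct a single schedule that is feasible by design, and we show that it equals the given extreme point. Only the signs of the coordinates enter the construction. The idea is modeled on the first step of flow decomposition [1], in which one follows a path through arcs of positive flow. The slacks that we track also underlie the count of available weight in the induction of [2]. Our contributions are as follows:

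(i) We prove the theorem of [2] by a greedy rule and one identity. The only outside facts used are that a bounded polyhedron is the convex hull of its extreme points, and that an extreme point is determined by its tight inequalities.

(ii) We show that the description in [2] is correct exactly when the horizon exceeds both minimum times, and we give a description that holds for every horizon.

(iii) We show that the latter description and its proof remain valid for node-dependent minimum times, where the constraint matrix need not be totally unimodular.

The ramping and economic dispatch polytopes, which are also studied in [2], are not considered here. Section 2 fixes the notation, Section 3 proves the theorem, Section 4 treats node-dependent minimum times, and Section 5 concludes.

## 2 Notation and Formulation

We use the notation of [2]. The scenario tree has node set $\mathcal V$ and root $1$. Node $n$ lies at stage $t(n)$, where $t(1)=1$, and all leaves lie at stage $T$. We write $\mathcal P(n)$ for the set of nodes on the path from the root to $n$, both ends included. The parent of $n$ is $n^-$, and its $j$-fold ancestor is $n_j^-$, with $n_0^-=n$. The set $\mathcal H_L(n)$ consists of the descendants $k$ of $n$ with $t(n)<t(k)<t(n)+L$. The minimum up and down times are positive integers $\bar L$ and $\underline L$.

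The variables are the on/off status $y_n$ for $n\in\mathcal V$ and the start-up variable $u_n$ for $n\ne1$. We let $P$ be the set of binary vectors $(y,u)$ that satisfy, for all $n\neq 1$,

$$y_n-y_{n^-}\le y_k,\qquad \forall k\in\mathcal H_{\bar L}(n),\tag{1a}$$

$$y_{n^-}-y_n\le 1-y_k,\qquad \forall k\in\mathcal H_{\underline L}(n),\tag{1b}$$

$$y_n-y_{n^-}\le u_n\le\min\{y_n,\,1-y_{n^-}\}.\tag{1c}$$

We call the elements of $P$ *schedules*. For any real vector $(y,u)$, we define

$$v_n=y_{n^-}-y_n+u_n,\qquad \forall n\neq 1.\tag{2}$$

For binary vectors, (1c) says that $u_n$ is the indicator of a start-up at $n$, and then $v_n$ is the indicator of a shut-down at $n$. Constraints (1a) keep the generator on throughout $\mathcal H_{\bar L}(n)$ after a start-up at $n$. Constraints (1b) keep it off throughout $\mathcal H_{\underline L}(n)$ after a shut-down at $n$.

The turn on/off inequalities are

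$$\sum_{i=0}^{\bar L-1}u_{n_i^-}\le y_n,\qquad \forall n \text{ with } t(n)>\bar L,\tag{3}$$

$$\sum_{i=0}^{\underline L-1}u_{n_i^-}\le 1-y_{n^-_{\underline L}},\qquad \forall n \text{ with } t(n)>\underline L,\tag{4}$$

and the polyhedron of [2] is

$$Q=\big\{(y,u)\ge 0:\ (3),\ (4),\text{ and } v_n\ge0 \text{ for all } n\ne 1\big\}.$$

## 3 Describing the Minimum Up/Down Time Polytope

In this section, we prove the following result.

**Theorem 1** ([2, Theorem 1]) *Let $T>\max\{\bar L,\underline L\}$. Then inequalities (3) and (4) are valid for $\operatorname{conv}(P)$, and $\operatorname{conv}(P)=Q$.*

We first write the inequalities in a form that treats on and off alike. For each node $n$, define the *windows*

$$\bar W(n)=\{m\in\mathcal P(n)\setminus\{1\}: t(m)>t(n)-\bar L\},\qquad \underline W(n)=\{m\in\mathcal P(n)\setminus\{1\}: t(m)>t(n)-\underline L\}.$$

Thus $\bar W(n)$ consists of the nodes at which a start-up forces the generator to be on at $n$, and $\underline W(n)$ plays the same role for shut-downs. Define the *slacks*

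$$\bar s_n=y_n-\sum_{m\in\bar W(n)}u_m,\qquad \underline s_n=1-y_n-\sum_{m\in\underline W(n)}v_m,\tag{5}$$

and let

$$R=\big\{(y,u):\ u_n,v_n\ge 0 \text{ for all } n\neq1,\ \text{ and }\ \bar s_n,\underline s_n\ge0\text{ for all } n\in\mathcal V\big\}.$$

Exchanging on and off swaps $y$ with $1-y$, $u$ with $v$, $\bar L$ with $\underline L$, and $\bar s$ with $\underline s$. This is the symmetry that we invoke below.

For $n\ne1$, we have $n\in\bar W(n)\subseteq \bar W(n^-)\cup\{n\}$. Hence (2) and (5) give the identity

$$\bar s_n+v_n=\bar s_{n^-}+\sum_{m\in\bar W(n^-)\setminus\bar W(n)}u_m.\tag{6}$$

**Proof of Theorem 1:** Claims 1 and 2 below give $\operatorname{conv}(P)=R$ for every $T$. Claim 3 gives $R=Q$. ■

**Claim 1** *$P\subseteq R$.*

**Proof:** Consider a schedule. Clearly $u,v\ge0$. If $\bar W(n)$ contains no start-up, then $\bar s_n=y_n\ge0$. Otherwise, the generator stays on from the first start-up in $\bar W(n)$ through node $n$. That start-up is therefore the only one in $\bar W(n)$, and $\bar s_n=1-1=0$. By symmetry, $\underline s_n\ge 0$. ■

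**Claim 2** *$R$ is bounded, and each of its extreme points belongs to $P$.*

**Proof:** On $R$, we have $0\le y_n\le1$ for all $n$ and $0\le u_n\le y_n$ for $n\neq1$, so $R$ is bounded. Let $z$ be an extreme point of $R$.

**(Greedy schedule)** We define $z^*$ from the root downward. The generator is on at the root if and only if $y_1(z)>0$. At a node $n\ne1$, it keeps the status it has at $n^-$, except in two cases:

- If it is on at $n^-$, has no start-up in $\bar W(n)\setminus\{n\}$, and $v_n(z)>0$, then it shuts down.
- If it is off at $n^-$, has no shut-down in $\underline W(n)\setminus\{n\}$, and $u_n(z)>0$, then it starts up.

We let $u(z^*)$ record the start-ups. The rule never switches before the minimum time has elapsed, so $z^*\in P$.

**(Tightness)** We show that

$$\text{each of the functions } u_n,\ v_n,\ \bar s_n,\ \underline s_n \text{ that is positive at } z^* \text{ is also positive at } z.\tag{7}$$

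For $u_n$ and $v_n$, this is part of the rule. For the slacks, we use induction on $t(n)$. At the root, $\bar s_1=y_1$ and $\underline s_1=1-y_1$, so (7) follows from the choice of the initial status.

Let $n\ne1$ and $\bar s_n(z^*)>0$. Then $z^*$ is on at $n$ and has no start-up in $\bar W(n)$. In particular, it is on at $n^-$. It was thus free to shut down at $n$ and did not, which means that $v_n(z)=0$.

Now apply (6) at both points. At $z^*$, the left side is positive, so some term on the right is positive. That term is also positive at $z$, by induction if it is $\bar s_{n^-}$ and by the rule if it is some $u_m$. The other terms are nonnegative at $z$, and so

$$\bar s_n(z)=\bar s_n(z)+v_n(z)>0.$$

The induction step for $\underline s_n$ is symmetric. This proves (7).

By (7) and Claim 1, every defining inequality of $R$ that is tight at $z$ is tight at $z^*$. An extreme point is the only point at which all of its tight inequalities hold with equality. Hence $z=z^*\in P$. ■

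It remains to match $R$ with the notation of [2].

**Claim 3** *If $T>\max\{\bar L,\underline L\}$, then $R=Q$.*

**Proof:** For $t(n)>\bar L$, the inequality $\bar s_n\ge0$ is (3). For $t(n)>\underline L$, summing (2) over $\underline W(n)$ gives

$$\underline s_n=1-y_{n^-_{\underline L}}-\sum_{m\in\underline W(n)}u_m,$$

so $\underline s_n\ge0$ is (4). Since $y\ge0$ on $R$, we obtain $R\subseteq Q$.

Conversely, consider a point of $Q$ and a node $n$ with $t(n)\le\bar L$. As $\bar L<T$, node $n$ has a child $k$, and $\bar W(n)\subseteq\bar W(k)$. Identity (6) at $k$ then reads $\bar s_n=\bar s_k+v_k$, so $\bar s_n\ge\bar s_k$. Nonnegativity of $\bar s$ therefore passes from stage $\bar L+1$ to all earlier stages. The same holds for $\underline s$ by symmetry, and hence $Q\subseteq R$. ■

**Observation:** In [2], the condition $T>\max\{\bar L,\underline L\}$ is implicit in the index ranges of (3) and (4). It cannot be dropped.

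- If $T\le\underline L$, then family (4) is empty, and $Q$ contains the point with $y\equiv2$ and $u\equiv0$.
- If $\underline L<T\le\bar L$, then family (3) is empty, and $Q$ contains any point with $y\equiv0$ and $u$ a unit vector.

These points violate $y_n\le1$ and $u_n\le y_n$, respectively, so $Q\neq\operatorname{conv}(P)$. In both cases the correct description is $R$.

## 4 Extending to Node-Dependent Minimum Times

In this section, we note that Claims 1 and 2 do not use the lengths of the windows. For each $m\ne1$, let $\bar{\mathcal H}(m)$ and $\underline{\mathcal H}(m)$ be sets of proper descendants of $m$. We assume that each of the two sets forms, together with $m$, a connected subtree.

This allows the minimum times to depend on the node at which the switch occurs and on the scenario that follows. No monotonicity is required, in contrast with the time-varying formulation of [7] (see [3, Section 4]), which however also covers maximum times.

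**Proposition 1** *Define $P$ by (1a)–(1c) with $\bar{\mathcal H}$ and $\underline{\mathcal H}$ in place of $\mathcal H_{\bar L}$ and $\mathcal H_{\underline L}$. Define $R$ as in Section 3, using the windows*

$$\bar W(n)=\{m\ne1: n\in\{m\}\cup\bar{\mathcal H}(m)\},\qquad \underline W(n)=\{m\ne1: n\in\{m\}\cup\underline{\mathcal H}(m)\}.$$

*Then $\operatorname{conv}(P)=R$ for every $T$.*

**Proof:** The windows of the root are empty, and each window of a node $n\neq1$ contains $n$ and lies in $\mathcal P(n)$. By connectedness, if $m$ belongs to a window of $n$, then it belongs to the corresponding window of every node on the path from $m$ to $n$. This has three consequences, each with its symmetric counterpart:

(i) For $n\ne1$, we have $\bar W(n)\subseteq\bar W(n^-)\cup\{n\}$, so (6) holds.

(ii) In a schedule, a start-up at $m\in\bar W(n)$ keeps the generator on from $m$ through $n$.

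(iii) After a start-up at $m$, the greedy rule permits no shut-down in $\bar{\mathcal H}(m)$, so the generator is on throughout $\bar{\mathcal H}(m)$.

The proofs of Claims 1 and 2 use nothing else about the windows. ■

The matrix defining $R$ need not be totally unimodular in this setting. Take the path $1,2,3,4$, give node $4$ the children $5,6,7$, and let

$$\bar{\mathcal H}(2)=\{3,4,5,7\},\qquad \bar{\mathcal H}(3)=\{4,5,6\},\qquad \bar{\mathcal H}(4)=\{6,7\}.$$

In the columns $u_2,u_3,u_4$, the rows of $-\bar s_5,-\bar s_6,-\bar s_7$ are $(1,1,0)$, $(0,1,1)$, and $(1,0,1)$. This submatrix has determinant $2$.

## 5 Conclusions

In this paper, we proved the convex hull theorem of [2] by showing that each extreme point equals the schedule that switches as early as its support allows. The rule at a node depends only on the path to that node, so the branching of the tree requires no additional argument. With the inequalities imposed at all stages, the same proof applies to every horizon and to node-dependent minimum times. It would be interesting to know whether a similar rule shortens the convex hull proofs for models with ramping constraints.

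## References

[1] L. R. Ford and D. R. Fulkerson. *Flows in Networks.* Princeton University Press, 1962.

[2] R. Jiang, Y. Guan, and J.-P. Watson. Cutting planes for the multistage stochastic unit commitment problem. *Mathematical Programming*, 157:121–151, 2016. Statements and proofs are quoted from the preprint version, Section 3 and Appendix A.

[3] T. Kalinowski, T. Lidén, and H. Waterer. Tight MIP formulations for bounded length cyclic sequences. arXiv:1809.01773, 2018.

[4] J. Lee, J. Leung, and F. Margot. Min-up/min-down polytopes. *Discrete Optimization*, 1:77–85, 2004.

[5] P. Malkin. Minimum runtime and stoptime polyhedra. Manuscript, CORE, Université catholique de Louvain, 2003.

[6] K. Pan, K. Zhou, and Y. Guan. Polynomial time algorithms and extended formulations for unit commitment problems. arXiv:1608.00042, 2016.

[7] M. Queyranne and L. A. Wolsey. Tight MIP formulations for bounded up/down times and interval-dependent start-ups. *Mathematical Programming*, 164:129–155, 2017.

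[8] D. Rajan and S. Takriti. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628, 2005.

[9] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.
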